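# Multiscale Testing with Test Signals Chosen by the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian white noise model on the unit interval, multiscale tests of non-positivity, monotonicity or concavity scan the data with a test signal fixed in advance. We let the data choose among all valid test signals consisting of one, two or three unimodal lobes. Such a signal $\psi$ has two scales, its width $h$ and its inner scale $r=\|\psi\|_2^2/\|\psi\|_\infty^2$. We prove a two-scale version of Lévy's modulus of continuity. It gives an explicit additive correction whose error tends to zero as $r\to0$, almost surely and uniformly in $h\ge2r$. The usual correction suffices exactly when $\log(h/r)=O((\log(1/h))^{1/4})$. No test can avoid this threshold: in the minimax sense, and up to bounded terms, not knowing the shape raises the detectable standardized norm by an amount of order $(\log(h/r))^{2/3}(\log(1/r))^{-1/6}$. We also find the limiting null distribution of the likelihood ratio statistic for a constant versus a unimodal mean, under Gaussian errors with known variance.

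**Keywords and phrases.** adaptivity, ballot theorem, concave majorant, Lévy's modulus of continuity, test signal, unimodality.

**AMS subject classification.** 62G10; Secondary: 60G17, 62G20.

## 1 Introduction

A qualitative assumption about a curve, such as monotonicity, makes no reference to smoothness. The best available tests of such assumptions do refer to it, because their kernels are designed for particular smoothness classes of alternatives. Yet the validity of a kernel depends only on its sign pattern and on a few vanishing moments. One may therefore ask what happens if only the qualitative form of the kernel is prescribed, and its shape is left to the data.

We study this question for the observation
$$Y(t)=n^{1/2}\int_0^t f(x)\,dx+W(t),\qquad t\in I:=[0,1],$$
where $f\in L^1(I)$ is unknown and $W$ is standard Brownian motion. The hypotheses are
$$\mathcal H_1:=\{f\le0\},\qquad \mathcal H_2:=\{f\text{ non-increasing}\},\qquad \mathcal H_3:=\{f\text{ concave}\}.$$

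Dümbgen and Spokoiny (2001), cited below as DS, correlate $Y$ with all translates and dilates of one test signal of bounded variation. From the standardized statistic for a window of length $h$ they subtract
$$C(h):=(2\log(1/h))^{1/2}.$$
The supremum over all windows is then finite under the hypothesis, so that adaptation to an unknown scale has bounded cost. Their optimal test signals for $\mathcal H_2$ and $\mathcal H_3$ consist of two and three unimodal lobes with alternating signs.

The method has been extended to densities (Dümbgen and Walther 2008), inverse problems (Proksch et al. 2018) and several dimensions (Datta and Sen 2021). Its calibration is examined by Walther and Perry (2022) and Köhne and Mies (2025). Sharpnack (2018) lets the data select the kernel from a finite dictionary. These arguments deal with finitely many kernels or with families having polynomial covering numbers, and the unimodal functions form no such family. Other tests of shape, based on local means or local concave majorants, are due to Baraud et al. (2005) and Akakpo et al. (2014), who study rates over smoothness classes. Closest to our problem are the bounds of Bellec (2018) and Chatterjee and Lafferty (2019) for unimodal least squares. By concentration and a union bound over the mode, they show that the unimodal fit to $n$ standard Gaussian variables has squared norm $O(\log n)$. A sharp additive correction requires the norm itself up to a bounded error, and at all scales simultaneously.

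In Section 2 we determine the supremum of the noise over all test signals with a given number of lobes, up to an error tending to zero. Section 3 contains the resulting tests. They detect some alternatives that no fixed test signal detects, and we show that the order of their additional correction cannot be improved by any test. Section 4 gives an application to regression and states what remains open.

The proofs are collected in Section 5. They combine Groeneboom's (1983) Poisson description of the concave majorant of Brownian motion with a second moment argument under a barrier. The latter idea comes from branching Brownian motion (Bramson 1978).

## 2 Multiscale statistics with a free test signal

We write $\langle f,g\rangle:=\int fg$, denote the length of an interval $J$ by $|J|$, and identify functions that agree almost everywhere. A *lobe* is a bounded function $\phi\ge0$ with bounded support such that all sets $\{\phi>a\}$, $a\ge0$, are intervals. For $p\in\{1,2,3\}$ consider functions
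$$\psi=\sum_{j=1}^p(-1)^{p-j}\phi_j,\qquad \phi_j\text{ a lobe supported by }[z_{j-1},z_j],\quad 0\le z_0\le\dots\le z_p\le1.\tag{2.1}$$
Let $\Psi_p$ be the set of all such $\psi\ne0$ with $\int x^i\psi(x)\,dx=0$ for $0\le i\le p-2$. Then
$$\langle f,\psi\rangle\le0\quad\text{for all }f\in\mathcal H_p,\ \psi\in\Psi_p.\tag{2.2}$$
This is obvious for $p=1$. Otherwise it is Lemma 6.2 of DS: subtract from $f$ the polynomial of degree $p-2$ that interpolates it at $z_1,\dots,z_{p-1}$.

Every $\psi\in\Psi_p$ has bounded variation, so
$$Z(\psi,Y):=\|\psi\|_2^{-1}\int\psi\,dY$$
is defined pathwise through integration by parts. Suprema of these functionals are lower semicontinuous in $Y$, hence measurable.

The *width* $h(\psi)$ is the length of the smallest interval supporting $\psi$. The *inner scale* is
$$r(\psi):=\|\psi\|_2^2/\|\psi\|_\infty^2\le h(\psi).$$
If $\psi$ is rescaled to unit width and unit norm, its total variation lies between $2(h/r)^{1/2}$ and $2p(h/r)^{1/2}$. We have $r=h$ for the *flat* signals, which are proportional to $(1)$, $(-1,1)$ or $(1,-1,-1,1)$ on equal parts of an interval. For $0<r\le h\le1$ put
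$$\Psi_p(h,r):=\{\psi\in\Psi_p:h(\psi)\le h,\ r(\psi)\ge r\},\qquad Z_p(h,r):=\sup_{\psi\in\Psi_p(h,r)}Z(\psi,W).$$
The new correction term is
$$C_p(h,r):=\Gamma\big(\log(1/h),\,p\log(h/r)\big)^{1/2},\qquad \Gamma(A,\ell):=\inf_{0<u<1}\frac{2(A+\ell/u)}{1-u^2}.$$

**Theorem 2.1** *Let $p\in\{1,2,3\}$ and $D(r):=(\log(e/r))^{-1/6}(\log\log(e^e/r))^{2/3}$. Then*
$$\sup_{0<2r\le h\le1}\ \big|Z_p(h,r)-C_p(h,r)\big|\big/D(r)<\infty\quad\text{almost surely}.$$

**Remarks.** The statement is two-sided, and $D(r)\to0$ as $r\to0$. Like $Z_p$, the function $C_p$ is non-decreasing in $h$ and non-increasing in $r$. Its extreme cases are
$$C_p(h,h)=C(h)\qquad\text{and}\qquad C_p(1,r)=\big(3\sqrt3\,p\log(1/r)\big)^{1/2}.$$
In between, its size is governed by
$$\Delta(h,r):=(\log(h/r))^{2/3}(\log(1/r))^{-1/6},$$
with $\Delta(1,1):=0$. Indeed,
$$C(r)+\Delta(h,r)/3\ \le\ C_p(h,r)\ \le\ C(h)+15\,\Delta(h,r).\tag{2.3}$$
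This determines how far the total variation of the test signals may grow before the usual correction fails.

**Corollary 2.2** *Let $r=r(h)\in\,]0,h/2]$ for $0<h\le1$. Then $\sup_h\,(Z_p(h,r)-C(h))$ is finite almost surely if $\log(h/r)/(\log(e/h))^{1/4}$ is bounded, and infinite almost surely otherwise. If this ratio tends to $c\in[0,\infty[$ as $h\to0$, then*
$$Z_p(h,r)-C(h)\to3\cdot2^{-7/6}(pc)^{2/3}\quad\text{almost surely}.$$

## 3 Testing non-positivity, monotonicity and concavity

### 3.1 Qualitative alternatives and $L^2$-distance

**Multiscale test.** Define
$$T_p(Y):=\sup_{\psi\in\Psi_p}\Big(Z(\psi,Y)-C_p\big(h(\psi),r(\psi)\big)\Big).$$
This statistic involves no kernel, bandwidth or smoothness parameter. Let $\kappa_\alpha$ be the $(1-\alpha)$-quantile of $T_p(W)$, where $0<\alpha<1$.

**Theorem 3.1** **(a)** *The quantile $\kappa_\alpha$ is finite, and $\mathbb P_f\{T_p(Y)>\kappa_\alpha\}\le\alpha$ for all $f\in\mathcal H_p$.*

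**(b)** *For all $g\in L^1(I)$ and $\psi\in\Psi_p(h,r)$,*
$$\mathbb P_g\{T_p(Y)>\kappa_\alpha\}\ \ge\ \Phi\Big(n^{1/2}\langle g,\psi\rangle/\|\psi\|_2-C_p(h,r)-\kappa_\alpha\Big),$$
*where $\Phi$ is the standard Gaussian distribution function.*

**(c)** *Let $g$ be bounded and violate $\mathcal H_p$ on an interval $J$. Suppose that on $J$ it is unimodal if $p=1$, non-decreasing if $p=2$, and convex if $p=3$. Let $\psi:=(g-f_o)1_J$, where $f_o$ is, respectively, $\min(g,0)$, the mean of $g$ on $J$, or its least squares line on $J$. Then $\psi\in\Psi_p$, and $\langle g,\psi\rangle/\|\psi\|_2=\|\psi\|_2$ is the distance in $L^2(J)$ from $g$ to $\mathcal H_p$.*

Thus the test can use the Neyman–Pearson test signal on any interval where $g$ has one of these shapes. It also retains, up to a bounded shift, the power bound for each fixed signal in $\Psi_p$. This includes the optimal signals of DS.

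**Multiple tests.** With probability at least $1-\alpha$, every $\psi$ whose term in $T_p(Y)$ exceeds $\kappa_\alpha$ satisfies $\langle f,\psi\rangle>0$. Each such $\psi$ locates an interval on which the hypothesis fails.

**Fixed test signals.** Let $\psi_o\neq0$ have bounded variation and vanish outside $I$. Let $\psi_B$ be its affine copy on an interval $B\subset I$. The statistic of DS is
$$T(Y):=\sup_B\big(Z(\psi_B,Y)-C(|B|)\big),$$
or its analogue with $|Z|$ in place of $Z$. Their Theorem 2.1 implies that $T(W)<\infty$ almost surely.

By Theorem 3.1, an energy $n\|g\|_2^2$ of order $\log(1/r)$ suffices for $T_p$ to detect any $g\in\Psi_p(1,r)$. The statistic $T$ may need the square of this.

**Theorem 3.2** *For every $\psi_o$ there is an $\epsilon>0$ with the following property. Under the alternatives*
$$g_r(x):=\epsilon\,\Big(\frac{\log(1/r)}{n(1+r-x)}\Big)^{1/2}1\{1-r^{1/2}\le x\le1\},$$
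*$T(Y)-T(W)\to0$ in probability as $r\to0$. On the other hand, $n\|g_r\|_2^2\ge\epsilon^2(\log(1/r))^2/2$, and the power of each of the tests based on $T_1,T_2,T_3$ tends to one.*

Drifts with this inverse square root profile were studied by Davis and Monroe (1984) in connection with random starting points.

### 3.2 The price of an unknown shape

We now take $\Psi_p(h,r)$ as the set of alternatives. By (2.2), each of its members $g$ has distance $\|g\|_2$ from $\mathcal H_p$.

**Known shape.** As a benchmark, suppose that $g$ is known up to translation, and let $\psi:=g/\|g\|_2$. Then
$$\|\psi(\cdot-\delta)-\psi\|_2^2\le2\|\psi\|_\infty\mathrm{TV}(\psi)|\delta|\le12|\delta|/r.$$
By the Sudakov–Fernique inequality, the supremum of the noise over shifts in an interval of length $r$ has bounded mean. Gaussian concentration and a union bound show that its supremum over all shifts is at most $C(r)+O_p(1)$, uniformly in $\psi$. Hence $n^{1/2}\|g\|_2=C(r)+O(1)$ suffices for any prescribed level and power.

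When the shape is unknown, Theorem 3.1 and (2.3) give the same guarantee with $15\Delta(h,r)$ added. A term of this order is necessary.

**Theorem 3.3** *There are a universal constant $\eta>0$ and, for each $\epsilon>0$, a constant $K(\epsilon)$ with the following property. Let $p\in\{1,2,3\}$ and $0<r\le h\le1$, and let $\tau$ be any test with $\mathbb E_0\tau(Y)\le\alpha$. Then some $g\in\Psi_p(h,r)$ satisfies*
$$n^{1/2}\|g\|_2\ \ge\ C(r)+\eta\,\Delta(h,r)-K(\epsilon)\qquad\text{and}\qquad\mathbb E_g\tau(Y)\le\alpha+\epsilon.$$

**Adaptivity.** Adaptation to the shape therefore has bounded cost if, and only if, $\log(h/r)=O((\log(e/h))^{1/4})$. This is the threshold of Corollary 2.2.

For $h=1$ the cost enters the leading term. Every lobe on $I$ with inner scale at least $r$ is detectable at energy $(3\sqrt3+o(1))\log(1/r)$. For some constant $c>2$, no test detects all of them at energy $c\log(1/r)$, although the constant $2$ suffices for each single shape.

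## 4 Regression and further questions

**Gaussian regression.** Let $Y_i=\theta_i+\epsilon_i$ for $1\le i\le n$, with independent standard Gaussian errors. Let $\Lambda_n$ be twice the log-likelihood ratio for testing that $\theta$ is constant against the umbrella alternative that $\theta$ is unimodal with unknown mode. Theorem 2.1 is precise enough to yield its limit law, which we have not found in the literature.

**Theorem 4.1** *If $\theta$ is constant, then as $n\to\infty$,*
$$\frac{\Lambda_n-(1+3\sqrt3)\log n}{(3\log n)^{1/2}}\ \to\ \mathcal N(0,1)\quad\text{in distribution}.$$

The peak of the fit contributes $3\sqrt3\log n$. The remaining $\log n$ and all of the limiting fluctuations come from the two ends of the sequence.

**Open problems.** Theorem 2.1 calibrates the supremum sharply, but Theorem 3.3 matches the additional term only up to a constant factor. In particular, we do not determine the minimax constant for detecting a lobe, and we do not claim that $T_p$ attains it. Nor do we claim that the error rate $D(r)$ is optimal.

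## 5 Proofs

We extend $W$ to a Brownian motion on the real line. Its increment over an interval $J$ is $W(J)$, and its oscillation there is $\mathrm{osc}(J)$. The letter $K$ denotes universal constants that may change between occurrences, and $S$ is a sufficiently large number. By the reflection principle,
$$\mathbb P\{\mathrm{osc}(J)>S|J|^{1/2}\}\le2e^{-S^2/8}.\tag{5.1}$$
For $0<u<1$ we always write $\lambda:=(1-u^2)/2$ and $v:=1/u=(1-2\lambda)^{-1/2}$.

### 5.1 Lobes and concave majorants

**The function $\Gamma$.** With $\Sigma:=A+\ell$,
$$\Gamma(A,\ell)=2\Sigma+\inf_{0<u<1}\Big(\frac{2\Sigma u^2}{1-u^2}+\frac{2\ell}{u(1+u)}\Big).\tag{5.2}$$
The bracket is at least $2\Sigma u^2+\ell/u$. For an upper bound take $u=(\ell/\Sigma)^{1/3}/2$. This gives
$$2\Sigma+2\Sigma^{1/3}\ell^{2/3}\le\Gamma(A,\ell)\le2\Sigma+5\Sigma^{1/3}\ell^{2/3}\le7\Sigma,\tag{5.3}$$
and (2.3) follows.

The function $\Gamma$ is concave, non-decreasing and homogeneous of degree one. For $d\ge0$ we have $\Gamma(A+d,\ell+d)\le\Gamma(A,\ell+2d)$, so concavity yields
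$$\Gamma(A+d,\ell+d)-\Gamma(A,\ell)\le\Gamma(A,2d)-\Gamma(A,0)\le14(A+d)^{1/3}d^{2/3}.\tag{5.4}$$
If $\ell>0$, the infimum defining $x:=\Gamma(A,\ell)$ is attained. Since $dv/d\lambda=v^3$, the minimizer satisfies
$$\lambda x=A+\ell v,\qquad x=\ell v^3,\qquad A/\ell=(v^3-3v)/2.\tag{5.5}$$

**Level sets.** Let $Q(\psi):=2\int\psi\,dW-\|\psi\|_2^2$. For a lobe $\phi$ with level sets $J_a:=\{\phi>a\}$, Fubini's theorem gives
$$Q(\phi)=2\int_0^\infty\big(W(J_a)-a|J_a|\big)\,da.\tag{5.6}$$
Accordingly, for $t\in\mathbf R$, $a>0$ and $s'<s''$ define
$$M_t(a):=\max_{J\ni t}\big(W(J)-a|J|\big),\qquad R_t(s',s''):=2\int_{e^{s'/2}}^{e^{s''/2}}M_t(a)\,da,$$
where $J$ runs through compact intervals.

We use the following result of Groeneboom (1983), in the form given by Abramson et al. (2011, Theorem 16). The lengths $y$ and increments $z$ of the faces of the least concave majorant of $W$ on $[0,\infty[$ form a Poisson process with intensity $y^{-1}dy\,\mathbb P\{W(y)\in dz\}$ on $\{z>0\}$.

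The *faces at $t$* are those of the majorants of $W(t+\cdot)-W(t)$ and $W(t)-W(t-\cdot)$, viewed as intervals to the right and left of $t$. Let face $j$ have length $y_j$ and slope $e^{s_j/2}$, and put $\chi_j:=e^{s_j}y_j$. By a change of variables, the $s_j$ form a Poisson process of unit rate on $\mathbf R$, with independent $\chi^2_1$-distributed marks $\chi_j$.

The maximum $M_t(a)$ is attained by the union of the faces with slope above $a$. Hence $M_t(a)=\sum_jy_j(e^{s_j/2}-a)_+$, and
$$R_t(s',s'')=\sum_j\chi_j\big(w(s_j-s')-w(s_j-s'')\big),\qquad w(s):=(1-e^{-s/2})_+^2.\tag{5.7}$$
Since $w$ is a distribution function, $\omega:=w(\cdot-s')-w(\cdot-s'')$ takes values in $[0,1]$ and has integral $s''-s'$. By Campbell's formula and convexity,
$$\log\mathbb E\,e^{\lambda R_t(s',s'')}=\int\big((1-2\lambda\omega(s))^{-1/2}-1\big)\,ds\le(s''-s')(v-1).\tag{5.8}$$

**Lemma 5.1** *Let $A,\ell\ge0$, and suppose that $x:=\Gamma(A,p(\ell+2\log S))\le S^2/4$. The probability that $Q(\psi)>x$ for some $\psi$ of the form (2.1) with $|\psi|\le e^{\ell/2}$ is at most $Kx^2e^{-A}$.*

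**Proof of Lemma 5.1.** Put $b:=e^{\ell/2}$. Let $V(J)$ be the supremum of $Q(\phi)$ over lobes $\phi\le b$ supported by $J$. Divide $I$ into $m:=\lceil b^2S^2\rceil$ equal cells. Outside an event of probability $2(m+1)e^{-S^2/8}$, we have $\mathrm{osc}(I)\le S$, and the oscillation on every cell is at most $1/b$.

The closures of the nonempty level sets of $\phi$ have a common point. Let $t$ be the nearest grid point. Extending $J_a$ to contain $t$ adds part of at most one cell, so
$$W(J_a)-a|J_a|\le M_t(a)+2/b\quad\text{for }a\le b.$$
For $a\le1/S$ we use the bound $S$ instead. Then (5.6) gives $V(I)\le6+\max_tR_t(-2\log S,\ell)$, the maximum being over the $m+1$ grid points. By (5.8), for $0\le y\le S^2/4$ and any $u$,
$$\mathbb P\{V(I)\ge y\}\le K\exp\big(-\lambda y+(\ell+2\log S)v\big).\tag{5.9}$$

Let $V_j$ be defined as $V$, with $(-1)^{p-j}W$ in place of $W$. If $Q(\psi)>x$, there are integers $x_j\ge0$ with sum $\lceil x\rceil-p$ such that $V_j([z_{j-1},z_j])\ge x_j$ for all $j$. Fix such integers, and define $\zeta_0:=0$ and
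$$\zeta_j:=\inf\{z\ge\zeta_{j-1}:V_j([\zeta_{j-1},z])\ge x_j\}.$$
The function $V_j$ is monotone in the interval and, by (5.6), continuous in its endpoints. Thus the $\zeta_j$ are stopping times, and the event in question forces $\zeta_p\le1$. By the strong Markov property,
$$\mathbb P\{\zeta_p\le1\}\le\prod_{j=1}^p\mathbb P\{V(I)\ge x_j\}.$$
Insert (5.9) with the $u$ that attains $x$. By (5.5) the product is at most $Ke^{-A}$. Finally, there are at most $Kx^2$ choices of $(x_j)$. □

**Lemma 5.2** *There is a constant $K_1$ such that the following holds whenever $A\ge0$, $\ell\ge1$ and $A+\ell\le S$. With probability at least $S^{-K_1}e^{-A}$ there exists a lobe $\phi\le Se^{\ell/2}$, supported by $I$, with*
$$\int\phi\,dW\ge\|\phi\|_2^2\ge\Gamma(A,\ell).$$

**Proof of Lemma 5.2.** Let $x:=\Gamma(A,\ell)\le7S$, take $\lambda,v$ from (5.5), and put $\vartheta:=1+A/\ell$. Then $v\ge\sqrt3$, and (5.5) implies
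$$\lambda x/\ell=\vartheta+v-1,\qquad v-1\le\vartheta.\tag{5.10}$$
For the faces at $t$ let $H_t(s):=\sum_j\chi_j1\{0<s_j\le s\}$. Let $G_t$ be the event that

- (i) $x\le H_t(\ell)\le x+1$;
- (ii) $H_t(s)\le(x+2)s/\ell$ for $0\le s\le\ell$;
- (iii) the faces with $s_j>\ell$ have total length at most $2e^{-\ell}$.

On $G_t$,
$$\sum_jy_j1\{s_j>s\}\le(x+3)e^{-s}\le8Se^{-s}\quad\text{for }0\le s\le\ell.\tag{5.11}$$
Let $\phi$ equal $\min(e^{s_j/2},e^{\ell/2})$ on each face with $s_j>0$, and zero elsewhere. On $G_t$ this is a lobe supported by $[t-8S,t+8S]$, and $\int\phi\,dW\ge\|\phi\|_2^2\ge x$. Brownian rescaling of $[-8S,8S+1]$ to $I$ multiplies heights by at most $S$. It therefore suffices to show that some $G_t$ with $t\in I$ occurs with probability at least $S^{-K}e^{-A}$.

*One point.* The law of $H_t(\ell)$ is a Poisson$(\ell)$ mixture of $\chi^2_k$ distributions. Keep only $k=\lceil\ell v\rceil$. By Stirling's formula and (5.5), the probability of (i) is at least
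$$S^{-K}e^{-\ell-x/2}\big(e^3\ell^2x/k^3\big)^{k/2}\ \ge\ S^{-K}\exp\big(-\ell-\ell v^3/2+3\ell v/2\big)=S^{-K}e^{-\vartheta\ell}.$$
The ballot theorem of Takács (1967) states that a compound Poisson process $H$ with positive jumps satisfies, for $c>0$,
$$\mathbb P\big\{H(s)\le cs\text{ for all }s\le\ell\ \big|\ H(\ell)\big\}=\big(1-H(\ell)/(c\ell)\big)_+.$$
So (ii) has conditional probability at least $1/(x+2)$ given (i). The total length in (iii) is independent of (i) and (ii) and has mean $e^{-\ell}$. Altogether,
$$q:=\mathbb P(G_t)\ge S^{-K}e^{-\vartheta\ell}.\tag{5.12}$$

*Two points.* Put $d:=2\log S$ and $\delta_o:=e^{5d-\ell}$. Note that $w(d)\ge1-2/S$. Let $t,t'\in I$ with $\delta:=|t-t'|\ge\delta_o$, and define
$$s:=\log(1/\delta)+3d\le\ell-2d,\qquad U:=[t'-8\delta S^{-5},\,t'+8\delta S^{-5}].$$

Let $R'$ be defined as $R_{t'}(s-d,\ell)$, but using only intervals contained in $U$. Then $R'\le R_{t'}(s-d,\ell)$, and $R'$ depends only on the increments of $W$ in $U$. On $G_{t'}$, all faces at $t'$ with $s_j>s$ lie in $U$, by (5.11). The calculation leading to (5.7), together with (i) and (ii), gives
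$$R'\ge w(d)\big(H_{t'}(\ell)-H_{t'}(s)\big)\ge x(1-s/\ell)-18.$$

Now delete $U$ from the time axis and close the gap, keeping $t$ fixed. The remaining increments form a Brownian motion independent of $R'$. Let $M^*(a)$ and $R^*$ be its versions of $M_t(a)$ and $R_t(-d,\ell)$. We always have $M^*(a)\ge M_t(a)-\mathrm{osc}(U)$.

Suppose that $G_t$ occurs and $16S/\delta\le a^2\le e^\ell$. By (5.11), the interval attaining $M_t(a)$ has length at most $\delta/2$. It therefore misses $U$, and $M^*(a)\ge M_t(a)$. If in addition $\mathrm{osc}(U)\le S|U|^{1/2}$, it follows that
$$R^*\ge R_t(-d,\ell)-2(16S/\delta)^{1/2}S|U|^{1/2}\ge w(d)x-32/S\ge x-18.$$
By independence, (5.1), (5.8) and (5.10),
$$\begin{aligned}\mathbb P(G_t\cap G_{t'})&\le K\exp\big(-\vartheta\ell-\vartheta(\ell-s)+2d(v-1)\big)+2e^{-S^2/8}\\&\le K\exp\big(-\vartheta\ell-\vartheta(\ell-s-2d)\big)+2e^{-S^2/8}\\&\le Ke^{-\vartheta\ell}\,\delta_o/\delta.\end{aligned}$$
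The last step uses $\vartheta\ge1$, $\ell-s-2d=\log(\delta/\delta_o)\ge0$ and $\vartheta\ell+\ell\le2S$.

*Conclusion.* The interval $I$ contains $m\ge S^{-10}e^\ell$ multiples $t$ of $\delta_o$, zero included. Let $X$ count those for which $G_t$ occurs. By (5.12), $\mathbb EX=mq\ge S^{-K}e^{-A}$, while
$$\mathbb EX^2\le mq+Kme^{-\vartheta\ell}\sum_{i\le m}1/i\le S^Kmq.$$
Hence $\mathbb P\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2\ge S^{-K}e^{-A}$. □

The moment conditions in the definition of $\Psi_p$ will be met by a small adjustment.

**Lemma 5.3** *Split an interval $J\subset I$ into equal parts $J_1,\dots,J_p$. Let $\psi_0=\sum_j(-1)^{p-j}\phi_j\ne0$, where $\phi_j$ is a lobe supported by $J_j$, possibly zero. Then there is a function $\psi_1=\sum_j(-1)^{p-j}b_j1_{J_j}$ with $0\le b_j\le K\|\psi_0\|_1/|J|$ such that $\psi_0+\psi_1\in\Psi_p$. Moreover, $|\psi_0+\psi_1|\ge|\psi_0|$.*

**Proof of Lemma 5.3.** For $p=1$ take $\psi_1=0$. Otherwise rescale $J$ to $I$. The $p-1$ moment equations have a solution with $|b_j|\le K\|\psi_0\|_1$. Make it nonnegative by adding a multiple of the homogeneous solution $(1,1)$ or $(1,2,1)$. Each $\phi_j+b_j1_{J_j}$ is then a lobe. □

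### 5.2 A modulus of continuity with two scales

**Proof of Theorem 2.1.** Write $A:=\log(1/h)$, $\ell:=\log(h/r)$ and $S:=A+\ell$. By (5.3) and (5.4), changing $A$ and $\ell$ by $O(\log S)$ changes $\Gamma(A,p\ell)^{1/2}$ by $O(D(r))$. By the monotonicity of $Z_p$, it therefore suffices to consider powers of two $r\le h$. For these we show that
$$\mathbb P\{|Z_p(h,r)-C_p(h,r)|>KD(r)\}\le KS^{-3}$$
when $S$ is large. There are $O(S)$ values of $h$ for each $r$, so the Borel–Cantelli lemma applies. The finitely many remaining variables $Z_p(h,r)$ are finite by monotonicity.

*Upper bound.* Let $x:=\Gamma(A+5\log S,\,p(\ell+5\log S))\le22S$. Suppose that $Z(\psi,W)>x^{1/2}$ for some $\psi\in\Psi_p(h,r)$. Normalize $\psi$ so that $\|\psi\|_2^2=x$. Then $Q(\psi)>x$ and $\psi^2\le x/r$.

The support of $\psi$ lies in one of $1/h$ fixed intervals of length $2h$. Rescaling that interval to $I$ turns the bound on $\psi^2$ into $2xe^\ell\le e^{\ell+3\log S}$. By Lemma 5.1,
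$$\mathbb P\{Z_p(h,r)>x^{1/2}\}\le Ke^Ax^2e^{-A-5\log S}\le KS^{-3}.$$

*Lower bound.* Let $m:=\lceil S^{3K_1+4}\rceil$ and $\ell':=\ell-2\log m$.

If $\ell'<1$, use $1/h$ flat signals of width $h$ with disjoint supports. They yield $e^A$ independent standard Gaussian variables. Their maximum exceeds $(2A-4\log S)^{1/2}\ge C_p(h,r)-KD(r)$ with probability at least $1-e^{-S}$.

If $\ell'\ge1$, divide $I$ into $1/h$ windows. Split each window into $p$ equal parts and each part into $m$ equal cells. A *trial* consists of a window and an index $i\le m$. It succeeds if, for every $j\le p$, the $i$-th cell of the $j$-th part carries a rescaled lobe $\phi_j$ as in Lemma 5.2, for the process $(-1)^{p-j}W$ and the parameters $(A/p,\ell')$. The $me^A$ trials are independent, and each succeeds with probability at least $S^{-3K_1}e^{-A}$. So one of them succeeds with probability at least $1-e^{-S}$.

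For a successful trial let $\psi_0:=\sum_j(-1)^{p-j}\phi_j$. By homogeneity of $\Gamma$,
$$\int\psi_0\,dW\ge\|\psi_0\|_2^2\ge\Gamma(A,p\ell')\ge1,\qquad\psi_0^2\le pS^2/(mr).$$
Apply Lemma 5.3 to the window. Since $\|\psi_0\|_1\le(h/m)^{1/2}\|\psi_0\|_2$, we have $\|\psi_1\|_\infty\le K(hm)^{-1/2}\|\psi_0\|_2$. Hence $\psi:=\psi_0+\psi_1$ belongs to $\Psi_p(h,r)$.

Except with probability $2e^{A-S^2/8}$, every window has oscillation at most $Sh^{1/2}$. In that case
$$Z(\psi,W)\ge\frac{\|\psi_0\|_2-KSm^{-1/2}}{1+Km^{-1/2}}\ge\Gamma(A,p\ell')^{1/2}-K/S\ge C_p(h,r)-KD(r).\qquad\square$$

**Proof of Corollary 2.2.** By Theorem 2.1 and (2.3), the supremum is finite exactly when $\Delta^6=\ell^4/(A+\ell)$ is bounded. This means that $\ell=O((1+A)^{1/4})$. If $\ell/A\to0$, minimization in (5.2) gives
$$\Gamma(A,p\ell)=2A+(3\cdot2^{1/3}+o(1))A^{1/3}(p\ell)^{2/3}.$$
Taking square roots yields the limit. □

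### 5.3 Properties of the tests

**Proof of Theorem 3.1.** We have $Z(\psi,W)\le Z_p(h(\psi),r(\psi)/2)$. The difference $C_p(h,r/2)-C_p(h,r)$ is bounded, by (5.3) and (5.4), and so is $D$. Thus Theorem 2.1 shows that $T_p(W)<\infty$ almost surely. Now
$$Z(\psi,Y)=Z(\psi,W)+n^{1/2}\langle f,\psi\rangle/\|\psi\|_2.$$
Together with (2.2) this proves (a). Keeping a single term of $T_p$ and using the monotonicity of $C_p$ proves (b).

In (c), the moment conditions and the identity $\langle g,\psi\rangle=\|\psi\|_2^2$ hold by the choice of $f_o$. The form (2.1) is clear for $p\le2$. For $p=3$, the function $\psi$ is convex on $J$. It is negative on an interval, where $-\psi$ is concave, and it is monotone on either side of that interval. So $\psi\in\Psi_p$. For $f\in\mathcal H_p$, inequality (2.2) gives
$$\|(g-f)1_J\|_2\ge\langle g-f,\psi\rangle/\|\psi\|_2\ge\|\psi\|_2,$$
with equality for $f=f_o$. □

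**Proof of Theorem 3.2.** Let $S:=\log(1/r)$ and $K_o:=\|\psi_o\|_\infty/\|\psi_o\|_2$. The mean of $Z(\psi_B,Y)$ is at most
$$K_o(n/|B|)^{1/2}\int_Bg_r\ \le\ 2K_o\epsilon S^{1/2}\min\big(1,\ (|B|/r)^{1/2},\ r^{1/4}|B|^{-1/2}\big)$$
in absolute value. Call $B$ exceptional if it meets the support of $g_r$ and $r^2\le|B|\le r^{1/4}$. Over all other $B$, the mean tends to zero uniformly.

The exceptional intervals lie in $[1-2r^{1/4},1]$. By the finiteness of $T(W)$ and Brownian scaling, they satisfy $|Z(\psi_B,W)|\le C(|B|/(2r^{1/4}))+O_p(1)$ uniformly. For small $r$,
$$C(|B|)-C\big(|B|/(2r^{1/4})\big)\ge\frac{S/2-2\log2}{4S^{1/2}}\ge S^{1/2}/9.$$
With $\epsilon:=1/(20K_o)$, their contributions to $T(Y)$ and $T(W)$ tend to $-\infty$ in probability. Since $B=I$ is not exceptional, $T(Y)-T(W)\to0$ in probability.

Direct integration gives $n\|g_r\|_2^2=\epsilon^2S\log(1+r^{-1/2})$. Apply Theorem 3.1(c) with $J:=[1-r^{1/2},1]$. On $J$ we have $|f_o|\le K\|g_r\|_1/|J|$. It follows that $n\|\psi\|_2^2=\epsilon^2S^2/2+O(S)$, and that $r(\psi)\ge r$ for small $r$. Since $C_p(1,r)=O(S^{1/2})$, the power tends to one. □

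**Proof of Theorem 4.1.** We may assume that the true mean is zero. Let $q(\theta):=\sum_i(2\theta_iY_i-\theta_i^2)$. Up to a $\chi_1^2$ variable, $\Lambda_n$ is the maximum $q^*$ of $q$ over unimodal vectors.

Let $B_n$ be the maximum of $q$ over nonnegative unimodal vectors. Let $L_m$ be its maximum over non-positive, non-decreasing vectors supported by the first $m$ coordinates. Define $L'_m$ symmetrically at the other end. Splitting a unimodal vector by sign, and conversely concatenating three pieces, gives
$$L_m+\widetilde B_m+L_m'\le q^*\le L_n+B_n+L_n',\qquad m:=\lfloor n/3\rfloor,$$
where $\widetilde B_m$ is distributed as $B_m$.

The variable $L_m$ is the sum of increment$^2$/length over the decreasing faces of the convex minorant of the first $m$ partial sums. The lengths of all faces are distributed as the cycle lengths of a uniform random permutation. Given the lengths, listed without regard to slope, the increments are independent and distributed as the random walk at those times (Abramson et al. 2011, Theorems 1 and 2). Hence $L_m$ is distributed as $\sum_{j\le m}\iota_j(\xi_j)_+^2$, with independent variables $\iota_j\sim\mathrm{Bernoulli}(1/j)$ and $\xi_j\sim\mathcal N(0,1)$.

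By Lyapunov's theorem, $(L_m+L_m'-\log n)/(3\log n)^{1/2}$ is asymptotically standard Gaussian. Moreover, $L_n-L_m\ge0$ has bounded mean. It remains to show that $B_n=3\sqrt3\,S+o_p(S^{1/2})$, where $S:=\log n$.

Represent $Y_i$ as $n^{1/2}$ times the increment of $W$ over the $i$-th of $n$ equal cells. Then $B_n$ is the maximum of $Q$ over lobes that are constant on cells. Their inner scale is at least $1/n$, so $B_n\le Z_1(1,1/n)^2$.

Conversely, let $r:=S^6/n$, and choose $\phi\in\Psi_1(1,r)$ with $z:=Z(\phi,W)\ge Z_1(1,r)-1/S$. With probability tending to one, $0<z\le S$ and all cells have oscillation at most $Sn^{-1/2}$. Normalize $\phi$ so that $\|\phi\|_2=z$. Then $Q(\phi)=z^2$ and $\phi\le n^{1/2}S^{-2}$. By (5.6), enlarging each level set to a union of cells lowers $Q$ by at most $8/S$. Thus $B_n\ge Z_1(1,r)^2-o_p(1)$, and Theorem 2.1 completes the proof. □

### 5.4 The minimax lower bound

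We use a variant of the familiar bound for averages of independent likelihood ratios; compare Ingster (1993) and Lemma 6.3 of DS. Without loss of generality $n=1$.

**Lemma 5.4** *Let $e_1,\dots,e_N$, $N\ge0$, be orthonormal and orthogonal to $f_o$, all these functions being supported by one interval. Let $f$ be the translate of $f_o+\sum_j\sigma_je_j$ to one of $m$ disjoint copies of that interval in $I$. The copy and the signs $\sigma_j$ are chosen uniformly and independently. If $z>0$ and*
$$0<\rho:=(\|f_o\|_2^2+N)^{1/2}\le(2\log m+N/8)^{1/2}-z,$$
*then the mixture of the laws $\mathbb P_f$ is within total variation distance $2/z^2$ of $\mathbb P_0$.*

**Proof of Lemma 5.4.** Under $\mathbb P_0$, the likelihood ratio is the average $\bar L$ of $m$ independent copies of $L$, where
$$\log L=\int f_o\,dY-\|f_o\|_2^2/2+\sum_j\Big(\log\cosh\int e_j\,dY-1/2\Big).$$
Under the measure $L\,d\mathbb P_0$ the random terms are independent. By Jensen's inequality, each term of the last sum has mean at most $\log\cosh1<7/16$. Its variance is at most one, since $\log\cosh$ is even and 1-Lipschitz. So under this measure $\log L$ has mean at most $\rho^2/2-N/16$ and variance at most $\rho^2$.

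Let $y:=\rho^2/2-N/16+z\rho$, so that $y\le\log m-z^2/2$. By Chebyshev's inequality, $\mathbb E_0L1\{L>e^y\}\le z^{-2}$. Also $\mathbb E_0L^21\{L\le e^y\}\le e^y$. Therefore
$$\mathbb E_0|\bar L-1|\le(e^y/m)^{1/2}+2z^{-2}\le4z^{-2}.\qquad\square$$

**Proof of Theorem 3.3.** Let $A,\ell,S$ be as in Section 5.2, write $\Delta:=\Delta(h,r)$, and fix $z$ with $4/z^2\le\epsilon/2$.

First apply Lemma 5.4 with $N=0$ to $\lfloor1/r\rfloor$ flat signals of width $r$. If the resulting bound on $\rho$ is not positive, take instead a flat signal of very small norm. This proves the claim when $\Delta$ is below any given constant depending on $\epsilon$. We may therefore assume that $\Delta$ is large. Then $S\ge\Delta^2$ is large too, and $\ell\ge S^{1/4}$. The alternative will be a staircase with random step heights and a spike on its top step.

*The staircase.* With a small universal constant $\gamma>0$ put
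$$h_1:=(hr)^{1/2},\qquad m_1:=\lfloor1/(2h_1)\rfloor,\qquad N:=\lceil\gamma\ell^{2/3}S^{1/3}\rceil,\qquad\rho_1:=(2\log m_1+N/8)^{1/2}-z.$$
Define $c>0$ by $N(2c^2+1)=\rho_1^2$. Since $\log(1/h_1)\ge S/2$ and $N\le2\gamma S$, we have $c^2\ge S/(4N)\ge4$.

Split an interval of length $h_1$ into consecutive steps of lengths $y_j=y_1e^{6(j-1)/c}$, $1\le j\le2N$. Let $b_j$ be the indicator of step $j$ divided by $y_j^{1/2}$, and put
$$f_o:=c\sum_jb_j,\qquad e_j:=2^{-1/2}(b_{2j-1}-b_{2j}).$$
The $e_j$ are orthonormal and orthogonal to $f_o$. Because $(c+1)/(c-1)\le e^{3/c}$, every function $f_o+\sum_j\sigma_je_j$ is positive and non-increasing on the interval. Place it on one of $m_1$ disjoint subintervals of $[1/2,1]$. By Lemma 5.4, the resulting mixture is within $2/z^2$ of $\mathbb P_0$.

The lower bound on $c$ gives $N/c\le\min\big((8\gamma)^{1/2}N,\ 2(2\gamma)^{3/2}\ell\big)$. So for small $\gamma$ and large $S$,
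$$\log(h_1/y_1)\le\log(2N)+12N/c\le\min(N/40,\ \ell/4).\tag{5.13}$$

*The spike.* By (5.13), the top step has length $y_1\ge re^{\ell/4}$. It contains $m_2:=\lfloor y_1/r\rfloor$ disjoint intervals of length $r$. Choose one uniformly, and add a positive multiple of its indicator with norm $\rho_2:=(2\log m_2)^{1/2}-z$. The sum $\psi_0$ is a lobe.

Given the staircase, Lemma 5.4 with $N=0$ shows that the random spike changes the law of $Y$ by at most $2/z^2$. Hence some realization satisfies $\mathbb E_{\psi_0}\tau(Y)\le\alpha+\epsilon/2$.

By (5.13), $2\log(m_1m_2)\ge2S-N/20-2\log8\ge2S-N/16$. Both parts of $\psi_0$ are nonnegative, so
$$\|\psi_0\|_2\ge(\rho_1^2+\rho_2^2)^{1/2}\ge(2S+N/16)^{1/2}-2z\ge C(r)+\gamma\Delta/60-2z.$$

*The moment conditions.* Let $J\subset I$ have length $h/2$ and the same right endpoint as the staircase. Since $h_1=he^{-\ell/2}\le h/6$, Lemma 5.3 applies with $\phi_p=\psi_0$ and all other lobes zero. It yields $g:=\psi_0+\psi_1\in\Psi_p$ with $\|g\|_2\ge\|\psi_0\|_2$.

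Here $\|\psi_1\|_\infty\le Ke^{-\ell/2}\|\psi_0\|_\infty$. Thus $|g|$ attains its maximum throughout the spike, and $g\in\Psi_p(h,r)$. Finally, the total variation distance between $\mathbb P_g$ and $\mathbb P_{\psi_0}$ is at most
$$\|\psi_1\|_2\le Ke^{-\ell/4}S^{1/2}\le\epsilon/2.$$
The theorem follows with $\eta:=\gamma/60$. □
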